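\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{\bf Lower bounds and exceptional levels in the Bahadur representation for sample quantiles under $\varphi$-mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Consider a $\varphi$-mixing sequence, not necessarily stationary, with $\sum\varphi(n)<\infty$ and a common marginal whose density is smooth and positive near each quantile. We prove that the Bahadur remainder has exact almost sure upper order $(\log\log n/n)^{3/4}$ at all but finitely many quantile levels. The exceptional levels are at least $\sup_n(1-\varphi(n))/n$ apart, and there are examples attaining this bound. At no level is the remainder $o(\log\log n/n)$ a.s. Among $m$-dependent sequences, the best order achievable at level $p$ is $\log\log n/n$ if $\min(p,1-p)$ is at least $1/m$ or equals $a/(ma+1)$ for a positive integer $a$. For every other $p$ it is $(\log\log n/n)^{3/4}$.

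\noindent{\bf Keywords:} Bahadur representation; lower bound; $\varphi$-mixing; $m$-dependence

\noindent{\it Mathematics Subject Classification:} 62G30, 60F15

\section{Introduction}

Let $\{X_n,n\ge1\}$ be random variables with the same distribution function $F$ and density $f$. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. For a level $0<p<1$, put
$$\xi_p=F^{-1}(p)=\inf\{x:F(x)\ge p\},\qquad \xi_{p,n}=F_n^{-1}(p).$$
The remainder in the representation of Bahadur \cite{bahadur}, multiplied by $f(\xi_p)$, is
$$R_n(p)=f(\xi_p)(\xi_{p,n}-\xi_p)+F_n(\xi_p)-p.$$
We measure its size by
$$K(p)=\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{3/4}|R_n(p)|.$$
For independent observations this quantity was found by Kiefer \cite{kiefer}.

\medskip
\textbf{Theorem 1.1.} {\it If the $X_n$ are i.i.d., $F$ is twice differentiable near $\xi_p$ with bounded second derivative, and $f(\xi_p)>0$, then $K(p)=2^{5/4}3^{-3/4}(p(1-p))^{1/4}$ a.s.}

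\medskip
We work with the following notions of dependence. Write $\F_k^l=\sigma(X_i,k\le i\le l)$ and
$$\varphi(n)=\sup\{|P(B|A)-P(B)|:\ k\ge1,\ A\in\F_1^k,\ P(A)>0,\ B\in\F_{k+n}^\infty\}.$$

\textbf{Definition 1.1.} {\it The sequence is $\varphi$-mixing if $\varphi(n)\to0$. It is $m$-dependent if $\varphi(m+1)=0$, and finitely dependent if it is $m$-dependent for some $m$.}

\medskip
Sen extended Bahadur's representation to possibly nonstationary $m$-dependent sequences \cite{sen68} and to $\varphi$-mixing sequences \cite{sen72}. Babu and Singh \cite{babu} proved that $K(p)<\infty$ for stationary sequences with $\sum\varphi^{1/2}(n)<\infty$. Wu \cite{wu} obtained the same order for a class of linear processes. Yang, Hu and Wang \cite{yhw} assumed a common marginal but not stationarity. They obtained $R_n(p)=O(n^{-3/4}\log n)$ a.s. when $\varphi(n)=O(n^{-3})$ and there are no ties, and $R_n(p)=O(n^{-1/2}(\log n)^{1/2})$ a.s. when $\sum\varphi^{1/2}(n)<\infty$.

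Theorem 1.1 shows that no bound valid for a whole mixing class can beat Kiefer's order. It does not say what happens for a given dependent sequence, and in the setting of \cite{yhw} much smaller remainders occur. For example, independent antithetic pairs $(U,1-U)$ of uniform variables satisfy the hypotheses of \cite{yhw}, and their sample median has remainder $O(\log\log n/n)$. We ask at how many levels such an improvement can occur, at which levels, and how large it can be.

Assume that $\sum\varphi(n)<\infty$ and that $F$ satisfies the smoothness condition of \cite{yhw} at each level. We show that every such sequence has $0<K(p)<\infty$ a.s. outside a finite set of levels, and we give a sharp bound on the spacing of this set. We also show that the order $\log\log n/n$ can never be improved. Under $m$-dependence we find the best achievable order at every level, and the answer is arithmetic. For instance, a $2$-dependent sequence can beat Kiefer's order at level $p$ if and only if
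$$p\in\Big\{\tfrac13,\tfrac25,\tfrac37,\dots\Big\}\cup\Big\{\tfrac12\Big\}\cup\Big\{\dots,\tfrac47,\tfrac35,\tfrac23\Big\}.$$
To our knowledge, these lower bounds and this classification are new. The accompanying upper bound $K(p)<\infty$ extends that of \cite{babu} and sharpens Theorems 2.2 and 2.5 of \cite{yhw}.

The closest earlier work on the mechanism concerns stationary sums with degenerate variance. Leonov \cite{leonov} showed that they are coboundaries, and Janson \cite{janson} treated the $m$-dependent case using measurability with respect to both past and future. Aizenman, Goldstein and Lebowitz \cite{agl} showed that bounded fluctuations of a particle count force periodicity. Lemma 3.4 adapts these ideas to nonstationary counts by means of Gordin's martingale \cite{gordin}. Among the other tools, Lemma 3.1(i) is a Hoffmann-J{\o}rgensen type argument in the spirit of Peligrad \cite{peligrad}, Lemma 3.3 follows Kiefer's strategy, and Lemma 3.5(i) uses the induction of the local lemma \cite{el}. Our simplest examples are Latin hypercube samples \cite{mbc}. Lemma 3.6 combines stratification, much as in pivotal sampling \cite{dt}, with rank-one perturbations of the uniform transition density, which are known to produce $1$-dependent Markov chains \cite{ibr}.

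Section 2 states the results, Section 3 contains the lemmas, and Section 4 proves the theorems. The letters $C,c$ denote positive nonrandom constants that may change from line to line.

\section{Main results}

We use two assumptions. Stationarity is not required, and ties are allowed.

\medskip
(A1) In a neighborhood of each $\xi_p$, $0<p<1$, the common distribution function $F$ has a positive density $f$ with bounded derivative.

(A2) $\Phi=\sum_{n\ge1}\varphi(n)<\infty$.

\medskip
Call $p\in(0,1)$ {\it exceptional} if $P(K(p)=0)>0$, and let $\mathcal E$ be the set of exceptional levels. Put
$$\Delta=\sup_{n\ge1}\frac{1-\varphi(n)}n,\qquad v_n(p)=\Var(nF_n(\xi_p)).$$
Note that $\Delta>0$ under (A2).

\medskip
\textbf{Theorem 2.1.} {\it Assume (A1) and (A2). Any two distinct points of $\mathcal E\cup\{0,1\}$ are at distance at least $\Delta$. Hence $\mathcal E$ has at most $\Delta^{-1}-1$ elements, and it is empty if $\varphi(1)<1/2$. It is also empty if the sequence is strictly stationary. For every $p$,
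\begin{equation}\label{two}
2^{5/4}3^{-3/4}\Big(\liminf_{n\to\infty}\frac{v_n(p)}n\Big)^{1/4}\le K(p)<\infty\quad a.s.
\end{equation}
In particular, $0<K(p)<\infty$ a.s. for each $p$ outside the finite set $\mathcal E$.}

\medskip
Thus levels $p<\Delta$, which include all sufficiently extreme value-at-risk levels, are never exceptional. The next bound holds at exceptional levels too. Its constant is not optimized.

\medskip
\textbf{Theorem 2.2.} {\it Assume (A1) and (A2). For every $p\in(0,1)$,
$$\limsup_{n\to\infty}\frac{n|R_n(p)|}{\log\log n}\ge10^{-4}\quad a.s.$$}

For an integer $m\ge1$, let $\mathcal P_m$ be the set of $p\in(0,1)$ such that
$$\min(p,1-p)\ge\frac1m\qquad\text{or}\qquad\min(p,1-p)\in\Big\{\frac a{ma+1}:a=1,2,\dots\Big\}.$$

\textbf{Theorem 2.3.} {\it Let $F$ satisfy (A1), and let $m\ge1$.

(i) If $p\notin\mathcal P_m$, then every $m$-dependent sequence with marginal $F$ has $0<K(p)<\infty$ a.s.

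(ii) If $p\in\mathcal P_m$, then some $m$-dependent sequence with marginal $F$ and no ties satisfies
\begin{equation}\label{fast}
0<\limsup_{n\to\infty}\frac{n|R_n(p)|}{\log\log n}<\infty\quad a.s.
\end{equation}}

The last theorem shows that the restrictions on $\mathcal E$ in Theorem 2.1 are sharp.

\medskip
\textbf{Theorem 2.4.} {\it Let $F$ satisfy (A1), and consider sequences with marginal $F$.

(i) Every finite subset of $(0,1)$ is the set $\mathcal E$ of some finitely dependent sequence.

(ii) An $m$-dependent sequence has at most $m$ exceptional levels. This number is attained, and only with $\mathcal E=\{j/(m+1):1\le j\le m\}$.

(iii) For each integer $b\ge2$ there is a sequence with $\varphi(n)=(1-n/b)^+$ for all $n\ge1$ and $\mathcal E=\{1/b\}=\{\Delta\}$.

The examples can be chosen without ties and so that (\ref{fast}) holds at each $p\in\mathcal E$.}

\section{Preliminary lemmas}

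In Lemmas 3.1--3.5 we assume (A1) and (A2). Then $F$ is continuous, and the variables $U_i=F(X_i)$ are uniform on $(0,1)$. For a Borel set $A\subset(0,1)$ of Lebesgue measure $|A|$, put
$$S_{k,n}(A)=\sum_{k<i\le n}(\1\{U_i\in A\}-|A|),\qquad S_n=S_{0,n},\qquad S^*_{k,n}=\max_{k\le t\le n}|S_{k,t}|.$$
Let $W_n(u)=S_n((0,u])$, so that $W_n(p)=n(F_n(\xi_p)-p)$. Let $Q_n=F(\xi_{p,n})$, which is the sample $p$th quantile of $U_1,\dots,U_n$. We write $P_k,E_k$ for conditioning on $\F_1^k$, with $P_0=P$.

We use two standard facts \cite{bradley}. Almost surely, the conditional law of $(U_i)_{i\ge k+h}$ given $\F_1^k$ is within $\varphi(h)$ of its unconditional law in total variation. Also, if $\zeta$ is $\F_1^k$-measurable and $\eta$ is $\F_{k+h}^\infty$-measurable, then
\begin{equation}\label{rho}
|\Cov(\zeta,\eta)|\le2\varphi^{1/2}(h)\|\zeta\|_2\|\eta\|_2 .
\end{equation}
Since $\varphi$ is nonincreasing, (A2) gives $\varphi(h)=o(1/h)$.

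The covariance of $\1\{U_i\in A\}$ and $\1\{U_{i+h}\in A\}$ lies between $-|A|\min(|A|,\varphi(h))$ and $|A|\varphi(h)$. So, for any set $B$ of $n$ indices and $|A|>0$,
\begin{equation}\label{var}
1-|A|-2\sum_{h\ge1}\min(|A|,\varphi(h))\le\frac1{n|A|}\Var\sum_{i\in B}\1\{U_i\in A\}\le1+2\Phi .
\end{equation}
The left side tends to $1$ as $|A|\to0$. Finally, define
\begin{equation}\label{mart}
Z_k=\sum_{i>k}E_k(\1\{U_i\in A\}-|A|),\qquad M_k=S_k(A)+Z_k .
\end{equation}
Then $|Z_k|\le\Phi$, $EZ_k=0$, and $(M_k)$ is a martingale with $M_0=0$.

\medskip
\textbf{Lemma 3.1.} {\it There is a constant $C$, depending only on $\varphi$, such that the following hold for $u,x\ge1$.

(i) If $P(S^*_{k,n}(A)>u)\le1/8$, then $E_k\exp\{S^*_{k,n}(A)/(Cu)\}\le3$ a.s.

(ii) $P_k\big(S^*_{k,k+n}(A)>C(\sqrt{n|A|x}+x)\big)\le e^{-x}$ a.s.

(iii) For $n\ge2$ and an interval $J\subset(0,1)$, with $I$ running over its subintervals,
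$$P\Big(\sup_{I\subset J}S^*_{0,n}(I)>C\big(\sqrt{n|J|x}+(x+\log n)\log n\big)\Big)\le4e^{-x}.$$}

\textbf{Proof.} (i) Fix $g$ with $\varphi(g)\le1/8$. For $k\le t\le n$ we have $S^*_{t,n}\le g+S^*_{t+g,n}$ and $S^*_{t+g,n}\le2S^*_{k,n}$, where an empty maximum is zero. Hence
$$P_t(S^*_{t,n}>2u+g)\le1/8+\varphi(g)\le1/4 .$$
Apply this at the successive stopping times at which the sum has moved by more than $2u+g$. With $w=2u+g+1$, we get $P_k(S^*_{k,n}\ge jw)\le4^{-j}$ for all $j\ge0$. Therefore
$$E_k\exp\{S^*_{k,n}/(2w)\}\le\sum_{j\ge0}e^{(j+1)/2}4^{-j}<3 .$$

(ii) Split the indices into $\lceil x\rceil$ consecutive blocks of length at most $n/x+1$. By (\ref{var}), (\ref{mart}) and Doob's inequality, the maximal partial sum in each block has second moment at most $C(n|A|/x+1)$. So (i) applies to each block with $u=C(\sqrt{n|A|/x}+1)$. Successive conditioning gives $E_k\exp\{S^*_{k,k+n}/(Cu)\}\le3^{\lceil x\rceil}$, and Markov's inequality gives (ii).

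(iii) For $0\le l\le\lceil\log_2n\rceil$, divide $J$ into $2^l$ equal cells and apply (ii) to each cell with $x+l$ in place of $x$. The total failure probability is at most $\sum_l2^le^{-x-l}\le4e^{-x}$. Every subinterval of $J$ is a disjoint union of at most two cells of each level and at most two pieces of cells of the last level. If $I'$ is a piece of such a cell $I''$, then $|S_t(I')|\le|S_t(I'')|+1$ for $t\le n$. Summing the bounds over $l$ proves (iii). $\Box$

\medskip
\textbf{Lemma 3.2.} {\it For each $p$, almost surely, $\sup_u|W_n(u)|=O(\sqrt{n\log\log n})$ and
\begin{gather}
nR_n(p)=W_n(p)-W_n(Q_n)+O(\log n)=O(n^{1/4}(\log\log n)^{3/4}),\label{red}\\
Q_n=p-W_n(p)/n+o(n^{-1/2}).\label{loc}
\end{gather}}

\textbf{Proof.} The first claim follows from Lemma 3.1(iii), with $J=(0,1)$, $n=2^j$ and $x=2\log j$, and the Borel--Cantelli lemma. Next apply Lemma 3.1(ii), with $x=3\log n$, to a partition of $(0,1)$ into $n$ equal intervals. This shows that a.s. every value occurs $O(\log n)$ times among $U_1,\dots,U_n$. Hence
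\begin{equation}\label{q}
n(Q_n-p)=-W_n(Q_n)+O(\log n).
\end{equation}
In particular, $|Q_n-p|\le C(\log\log n/n)^{1/2}$ for all large $n$. Taylor's formula now gives $nR_n(p)=n(Q_n-p)+W_n(p)+O(\log\log n)$, and the first equality in (\ref{red}) follows. For the second, use Lemma 3.1(iii) with $n=2^j$, $x=2\log j$ and $J$ of length $C(2^{-j}\log j)^{1/2}$ centered at $p$. Finally, (\ref{red}) and (\ref{q}) give (\ref{loc}). $\Box$

\medskip
From now on, $n_k=k^k$.

\medskip
\textbf{Lemma 3.3.} {\it Let $s>0$ and $\mathcal K=\{k:v_{n_k}(p)\ge s^2n_k\}$. If $\sum_{k\in\mathcal K}1/k=\infty$, then $K(p)\ge2^{5/4}3^{-3/4}s^{1/2}$ a.s.}

\medskip
\textbf{Proof.} Fix $\alpha,\beta>0$ with $\alpha^2+\beta^2<2$. For large $k\in\mathcal K$ write
$$n=n_k,\qquad n'=2n_{k-1}\le2n/k,\qquad\lambda=\sqrt{\log k},\qquad I=(p-\alpha s\lambda/\sqrt n,\ p].$$
Define $T=(T_1,T_2)$ and an event $H_k$ by
$$T_1=\frac{S_{n',n}((0,p])}{\sqrt n},\qquad T_2=\frac{S_{n',n}(I)}{\sqrt{n|I|}},\qquad H_k=\{|T_1-\alpha s\lambda|\le1,\ |T_2-\beta\lambda|\le1\}.$$

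{\it Step 1: covariances.} By (\ref{var}), both variances are bounded, $\Var T_1\ge s^2-o(1)$ and $\Var T_2\ge1-o(1)$. We claim that $\Cov(T_1,T_2)\to0$.

Each term $\Cov(\1\{U_i\le p\},\1\{U_j\in I\})$ has modulus at most $|I|$. The pairs $(i,j)$ with $|i-j|\ge2$ are partitioned by the products $B\times B'$ of dyadic integer blocks of a common length $2^l$ that are neither equal nor adjacent but have adjacent parents. For each $l$, at most $Cn2^{-l}$ of these products meet $(n',n]^2$. By (\ref{rho}) and (\ref{var}), each contributes at most $\min\{4^l|I|,\,C2^l|I|^{1/2}\varphi^{1/2}(2^l)\}$ in modulus. Thus
$$|\Cov(T_1,T_2)|\le3|I|^{1/2}+C\sum_{l\ge0}\min\{2^l|I|^{1/2},\varphi^{1/2}(2^l)\}\to0$$
by dominated convergence.

{\it Step 2: the probability of $H_k$.} Cut $(n',n]$ into alternating long and short blocks of lengths $\lceil n^{3/4}\rceil$ and $\lceil n^{1/2}\rceil$, the last block possibly incomplete. There are $O(n^{1/4})$ blocks. By (\ref{var}), the short blocks together contribute $O(n^{-1/8})$ to $T$ in $L^2$. The joint law of the long blocks is within $Cn^{1/4}\varphi(\lceil n^{1/2}\rceil)=O(n^{-1/4})$ of the product of their laws in total variation. By Lemma 3.1(ii), the contribution of each long block to $T$ has third absolute moment $O(n^{-3/8})$.

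Let $G$ be a centered Gaussian vector whose covariance matrix is the sum of the covariance matrices of the long block contributions. Lindeberg's replacement argument gives
\begin{equation}\label{lind}
|E\omega(T)-E\omega(G)|\le Cn^{-1/8}
\end{equation}
for smooth $\omega$, uniformly when $\omega$ and its derivatives up to order three are uniformly bounded. By (\ref{rho}), the covariances between distinct long blocks add up to at most $Cn^{1/2}\,n^{-1/4}\varphi^{1/2}(\lceil n^{1/2}\rceil)=o(1)$. So the covariance matrices of $G$ and $T$ differ by $o(1)$. By Step 1, that of $G$ is bounded and dominates $(1-o(1))\operatorname{diag}(s^2,1)$.

Fix a smooth function with values in $[0,1]$, supported in $[-1,1]^2$ and equal to $1$ on $[-\frac12,\frac12]^2$. Let $\omega$ be its translate by $(\alpha s\lambda,\beta\lambda)$. Then (\ref{lind}) yields
$$P(H_k)\ge k^{-(\alpha^2+\beta^2)/2-o(1)}-Cn^{-1/8}\ge2/k .$$
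Hence $P_{n_{k-1}}(H_k)\ge2/k-\varphi(n_{k-1})\ge1/k$ for large $k\in\mathcal K$. By L\'evy's conditional Borel--Cantelli lemma, a.s. infinitely many $H_k$ occur.

{\it Step 3: the remainder on $H_k$.} Let $J$ be the interval of radius $2/\sqrt n$ about the left endpoint of $I$. By Lemma 3.2, and by Lemma 3.1 with $x=2\log k$, almost surely
$$W_{n'}(p)=o(n^{1/2}),\qquad S_{n'}(I)=o(n^{1/4}),\qquad\sup_{I'\subset J}|S_n(I')|=O(n^{1/4}\lambda).$$
On $H_k$, for large $k$, (\ref{loc}) therefore gives $Q_n\in J$. By (\ref{red}),
$$nR_n(p)=S_{n',n}(I)+O(n^{1/4}\lambda)=(1+o(1))\beta(\alpha s)^{1/2}n^{1/4}\lambda^{3/2}.$$
Since $\lambda^2\sim\log\log n$, we get $K(p)\ge\beta(\alpha s)^{1/2}$ a.s. Now let $\alpha^2\uparrow2/3$ and $\beta^2\uparrow4/3$. $\Box$

\medskip
The next lemma is the source of both the spacing bound and the arithmetic condition.

\medskip
\textbf{Lemma 3.4.} {\it Suppose that $\delta=|A|\in(0,1)$ and $\liminf_nn^{-1}\Var S_n(A)=0$. Then

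(i) $\delta\ge\Delta$;

(ii) if the sequence is $m$-dependent, then $\delta\ge1/m$ or $\delta=a/(ma+1)$ for an integer $a\ge1$;

(iii) the sequence is not strictly stationary.}

\medskip
\textbf{Proof.} We first construct a limiting counting process. By (\ref{mart}), $\liminf EM_n^2/n=0$. Martingale increments are orthogonal, so for each $r\ge1$ there is $k_r$ with
$$E(M_{k_r+2r}-M_{k_r})^2\le1/r .$$
Put $G_i^{(r)}=-Z_{k_r+i}$ for $i\ge0$. Along a subsequence, these processes converge in law in $[-\Phi,\Phi]^{\mathbb N}$ to a process $(G_i)$ with $EG_i=0$. Since
$$Z_{k-1}-Z_k+\delta=\1\{U_k\in A\}-(M_k-M_{k-1}),$$
we have $G_i-G_{i-1}+\delta\in\{0,1\}$ a.s.

Fix $j$ and put $k=k_r+j$. The variable $G_j^{(r)}$ is $\F_1^k$-measurable. It is also nearly $\F_{k+1}^\infty$-measurable. To see this, average the identity $Z_k=S_{k,k+t}+Z_{k+t}-(M_{k+t}-M_k)$ over $1\le t\le r$. For $r\ge j$, the martingale term has $L^2$ norm at most $r^{-1/2}$. The average of the $Z_{k+t}$ tends to zero in $L^2$, because $|EZ_lZ_{l+t}|\le\Phi\sum_{h>t}\varphi(h)$ for all $l$. Hence
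\begin{equation}\label{future}
\Big\|G_j^{(r)}+\frac1r\sum_{t=1}^rS_{k,k+t}(A)\Big\|_2\to0\qquad(r\to\infty).
\end{equation}
Use (\ref{future}) with $j=i+h-1$ and pass to the limit. For Lipschitz functions $u,w:\mathbb R\to[0,1]$ we obtain
\begin{equation}\label{gain}
|\Cov(u(G_i),w(G_{i+h-1}))|\le\varphi(h)\,Eu(G_i),\qquad i\ge0,\ h\ge1 .
\end{equation}
By approximation in $L^1$, this also holds for indicators of Borel sets.

The fractional part $\theta$ of $G_i+i\delta$ does not depend on $i$. Letting $h\to\infty$ in (\ref{gain}) shows that $\theta$ is independent of itself, and so is constant. Thus $N_i=G_i+i\delta-\theta$ is integer valued, with
$$N_i-N_{i-1}\in\{0,1\},\qquad EN_i=i\delta-\theta,\qquad|N_i-EN_i|\le\Phi .$$

(i) Fix an integer $l>\Phi$ and put $\pi_i=P(N_i\ge l)$. Then $\pi_0=0$, $\pi_i=1$ for large $i$, and $\pi_i-\pi_{i-1}\le P(N_i-N_{i-1}=1)=\delta$. Let $i$ be the first index with $\pi_i>0$. Then $\pi_{i+h-1}\le h\delta$, whereas $P(N_{i+h-1}\ge l\mid N_i\ge l)=1$. By (\ref{gain}), $\varphi(h)\ge1-h\delta$ for every $h\ge1$.

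(ii) By (\ref{gain}), $N_i$ and $N_{i+m}$ are independent. Since $N_i\le N_{i+m}$, the largest possible value of $N_i$ is at most the smallest possible value of $N_{i+m}$. So an integer lies in $[EN_i,EN_{i+m}]$ for every $i$. If $m\delta<1$, this says that the fractional parts of $i\delta-\theta$ avoid $(0,1-m\delta)$. That is impossible for irrational $\delta$. If $\delta=a/b$ in lowest terms, these fractional parts are spaced $1/b$ apart on the circle, so $1-m\delta\le1/b$. Hence $0<b-ma\le1$, that is, $b=ma+1$.

(iii) Under stationarity, (\ref{future}) shows that $G_0$ and $G_1$ have the same law. But $G_0\in\theta+\mathbb Z$ and $G_1\in\theta-\delta+\mathbb Z$, a contradiction. $\Box$

\medskip
\textbf{Lemma 3.5.} {\it There are $\delta_0,c>0$, depending only on $\varphi$, with the following properties. Let $0<\delta\le\delta_0$, $n\ge1$ and $r=\lceil16n\delta\rceil$.

(i) Any $n$ consecutive variables $U_i$ all miss a given interval of length $\delta$ with probability at least $2^{-r}$.

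(ii) Given $\nu$ disjoint subintervals of $(0,1)$ of length $\delta$, the probability that $U_1,\dots,U_n$ hit all of them is at most $r\exp(1-c\nu2^{-r})$.}

\medskip
\textbf{Proof.} Let $L=\lfloor1/(8\delta)\rfloor$. For small $\delta_0$ we have $L\ge1/(16\delta)$ and $\varphi(L)\le1/8$. Cover the indices by $r$ consecutive blocks of length $L$.

(i) Let $q_j$ be the probability of no hit in the first $j$ blocks. Then $q_0=1$ and $q_1\ge7/8$. Ignoring block $j-1$ gives
$$q_{j-1}-q_j\le(L\delta+\varphi(L))q_{j-2}\le q_{j-2}/4 .$$
By induction, $q_j\ge q_{j-1}/2$.

(ii) Suppose that $\mu$ intervals have not been hit at the start of a block, and let $A$ be their union. Then $L|A|\le\mu/8$. Apply Lemma 3.1(ii) to each of the finitely many possible sets $A$, with $x=c\mu$ and $c$ small. The conditional probability of more than $\mu/2$ hits in $A$ during the block is at most $e^{1-c\mu}$; this bound is trivial if $c\mu<1$. As long as no block has so many hits, at least $\nu2^{-r}>0$ intervals remain unhit. Summing over the first block that does gives (ii). $\Box$

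\medskip
We turn to the constructions.

\medskip
\textbf{Lemma 3.6.} {\it Let $p\in\mathcal P_m$. There are integer valued random variables $0=N_0,N_1,\dots$ with
$$N_i-N_{i-1}\in\{0,1\},\qquad EN_i=ip,\qquad|N_i-ip|<1,$$
such that $(N_t)_{t\le i}$ and $(N_t)_{t\ge i+m}$ are independent for every $i$. In particular, the increments form an $m$-dependent sequence of Bernoulli$(p)$ variables.}

\medskip
\textbf{Proof.} Replacing $N_i$ by $i-N_i$ if necessary, we may assume $p\le1/2$. Note that
\begin{equation}\label{int}
[ip,(i+m)p]\ \text{ contains an integer for every }i\ge0 .
\end{equation}
This is clear if $mp\ge1$. If $p=a/b$ with $b=ma+1$, the interval contains $b$ consecutive multiples of $1/b$.

For $j\ge1$ define functions $\psi_j,\chi_j$ on $(0,1)$ as follows. If $j$ is a multiple of $p$, both are zero. Otherwise let $j-\alpha_j$ and $j+\beta_j$ be the multiples of $p$ on either side of $j$, so that $\alpha_j,\beta_j>0$ and $\alpha_j+\beta_j=p$. Put
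$$\psi_j=\1_{(1-\alpha_j,1)}-\frac{\alpha_j}{1-p-\alpha_j}\1_{(p,1-\alpha_j]},\qquad
\chi_j=\1_{(0,\beta_j]}-\frac{\beta_j}{\alpha_j}\1_{(\beta_j,p]} .$$
Both functions have integral zero. The first vanishes on $(0,p]$ and the second on $(p,1)$. Also $\psi_j(u)\chi_j(v)\le1$, because $\beta_j\le1-p-\alpha_j$ when $p\le1/2$.

Let $(V_j)$ be the Markov chain with $V_1$ uniform and with transition density $1-\psi_j(u)\chi_j(v)$ from $V_j=u$ to $V_{j+1}=v$. Every $V_j$ is uniform. Place a point at $j-1+V_j$ for each $j\ge1$, and let $N_i$ be the number of points in $(0,ip]$. Then $EN_i=ip$ and $|N_i-ip|<1$. An increment can exceed $1$ only if $V_j>1-\alpha_j$ and $V_{j+1}\le\beta_j$ for some $j$. The transition density vanishes there, so the increments are $0$ or $1$.

It remains to prove independence. If $H$ is a bounded function of $V_1,\dots,V_j$ and $H'$ is a bounded function of $V_{j+1},V_{j+2},\dots$, the Markov property gives
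\begin{equation}\label{rank}
\Cov(H,H')=-E[H\psi_j(V_j)]\,E[H'\chi_j(V_{j+1})].
\end{equation}
Suppose that $H$ depends only on the points in $(0,j-1+p]$. Given $V_1,\dots,V_{j-1}$, it is constant on $\{V_j>p\}$, and the conditional density of $V_j$ equals $1$ there. So the first factor in (\ref{rank}) is zero. Suppose instead that $H'$ depends only on the points in $(j+p,\infty)$. Since $\psi_{j+1}=0$ on $(0,p]$, the function $E(H'\mid V_{j+1}=v)$ is constant for $v\le p$. So the second factor is zero.

Thus the points to the left of any interval $[j-1+p,j]$ or $[j,j+p]$ are independent of the points to its right. For $i\ge1$, apply (\ref{int}) to $i$ and to $i-1$. It follows that $[ip,(i+m)p]$ meets both $\mathbb Z$ and $\mathbb Z+p$, so it contains one of these intervals. Now $(N_t)_{t\le i}$ is determined by the points in $(0,ip]$. Since each unit interval holds exactly one point, $(N_t)_{t\ge i+m}$ is determined by the points in $((i+m)p,\infty)$. $\Box$

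\medskip
Let $0=p_0<p_1<\dots<p_r=1$ and $\delta_l=p_l-p_{l-1}$. Call a sequence of random labels $L_i\in\{1,\dots,r\}$ {\it balanced} for $(\delta_1,\dots,\delta_r)$ if $P(L_i=l)=\delta_l$ for all $i,l$, and the differences $\#\{i\le n:L_i=l\}-n\delta_l$ are bounded in modulus by a constant.

\medskip
\textbf{Lemma 3.7.} {\it Let $F$ satisfy (A1), and let $(L_i)$ be balanced and finitely dependent. Given the labels, let the $U_i$ be independent, with $U_i$ uniform on $(p_{L_i-1},p_{L_i})$. Then $X_i=F^{-1}(U_i)$ has marginal $F$, no ties, and the same coefficients $\varphi(n)$ as $(L_i)$. Moreover, $\mathcal E=\{p_1,\dots,p_{r-1}\}$, and $R_n(p)=O(\log\log n/n)$ a.s. at these levels.}

\medskip
\textbf{Proof.} The first three properties follow from the construction, since $L_i$ is a function of $X_i$ and the added randomness is independent.

Let $p=p_l$ with $0<l<r$. Then $|W_n(p)|\le B$ for a constant $B$. Put $\eta_j=3\cdot2^{-j}\log j$. Given the labels, the number of $U_1,\dots,U_{2^j}$ in each of $(p-\eta_j,p]$ and $(p,p+\eta_j]$ is binomial with mean $(3+o(1))\log j$. It is at most $B$ with probability at most $j^{-3+o(1)}$. So a.s. both numbers exceed $B$ for all large $j$, and then $|Q_n-p|\le\eta_j$ for $2^j\le n<2^{j+1}$. This gives $R_n(p)=O(\log\log n/n)$.

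At any other level $p$, the conditional variance of $W_n(p)$ given the labels is at least $cn$ for large $n$. By Lemma 3.3, such a level is not exceptional. $\Box$

\section{Proofs of main results}

\textbf{Proof of Theorem 2.1.} Lemmas 3.2 and 3.3 give (\ref{two}).

Let $p<q$ be points of $\mathcal E\cup\{0,1\}$ with $q-p<1$, and put $A=(p,q)$. We claim that
\begin{equation}\label{deg}
\liminf_{n\to\infty}n^{-1}\Var S_n(A)=0 .
\end{equation}
Otherwise $\Var S_n(A)\ge4s^2n$ for some $s>0$ and all large $n$. Set $W_n(0)=W_n(1)=0$ and $v_n(0)=v_n(1)=0$. Since $S_n(A)=W_n(q)-W_n(p)$ a.s., we get $\max(v_n(p),v_n(q))\ge s^2n$ for all large $n$. So one of $p,q$ lies in $(0,1)$ and satisfies the hypothesis of Lemma 3.3. That level is not exceptional, which is a contradiction.

By (\ref{deg}) and Lemma 3.4(i), $q-p\ge\Delta$. The same holds for the pair $0,1$, because $\Delta\le1$. Hence $(\#\mathcal E+1)\Delta\le1$. If $\varphi(1)<1/2$, then $\Delta>1/2$ and $\mathcal E$ is empty. If $\mathcal E$ is nonempty, then (\ref{deg}) and Lemma 3.4(iii) show that the sequence is not stationary. $\Box$

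\medskip
\textbf{Proof of Theorem 2.2.} Put $\varepsilon=10^{-4}$, $D_n=W_n(p)$ and
$$z_n=F\Big(\xi_p-\frac{D_n}{nf(\xi_p)}\Big).$$
By (A1) and Lemma 3.2, almost surely for large $n$,
$$|Q_n-z_n|=(1+o(1))|R_n(p)|,\qquad z_n=p-\frac{D_n}n+O\Big(\frac{D_n^2}{n^2}\Big),\qquad|z_{n+1}-z_n|\le\frac2n .$$
Since $Q_n$ is one of $U_1,\dots,U_n$, it suffices to prove that
\begin{equation}\label{hole}
\limsup_{n\to\infty}\frac n{\log\log n}\min_{i\le n}|U_i-z_n|\ge\varepsilon\quad a.s.
\end{equation}
The event $\Omega_0=\{\limsup|D_n|/(\log n)^{1/5}>1\}$ is a tail event. By mixing, its probability is $0$ or $1$.

\medskip
{\it Case 1: $P(\Omega_0)=1$.} We show that $z_n$ passes through large gaps in the sample. For integers $j\ge2$ and $d\ge j^{1/6}$, consider those of the intervals
\begin{equation}\label{ann}
p\pm2^{-j}[3d/4,\,d]
\end{equation}
that lie in $(0,1)$. Each contains $\nu=\lfloor d/(8\varepsilon\log j)\rfloor$ disjoint intervals of length $\delta=2\varepsilon2^{-j}\log j$. Apply Lemma 3.5(ii) with $n=2^{j+2}$. Here $r\le128\varepsilon\log j+1$, so $\nu2^{-r}\ge\sqrt d$ for large $j$. The resulting probabilities are summable over $j$ and $d\ge j^{1/6}$. Thus a.s., for all large $j$, each interval (\ref{ann}) contains an interval of length $\delta$ missed by $U_1,\dots,U_{2^{j+2}}$.

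Take a large $t$ with $|D_t|>(\log t)^{1/5}$. We have $1.45>\sqrt2$ and $D_n=O(\sqrt{n\log\log n})$. So there is a first $s$ among $t,2t,4t,\dots$ with $|D_{2s}|\le1.45|D_s|$, and it still satisfies $|D_s|>(\log s)^{1/5}$. Let $2^j\le s<2^{j+1}$ and $d=\lfloor2^j|z_s-p|\rfloor$. For large $t$ we have $d\ge j^{1/6}$ and
$$|z_{2s}-p|\le(0.725+o(1))|z_s-p|\le2^{-j}\cdot3d/4 .$$
Hence, between times $s$ and $2s$, the sequence $z_n$ crosses one of the intervals (\ref{ann}) in steps of size at most $2^{1-j}$. At some $n\in[s,2s]$ it is within $2^{1-j}$ of the midpoint of a missed interval. For this $n$,
$$n\min_{i\le n}|U_i-z_n|\ge\varepsilon\log j-2 .$$
Since $\log j\sim\log\log n$ and $t$ can be arbitrarily large, (\ref{hole}) follows.

\medskip
{\it Case 2: $P(\Omega_0)=0$.} We show that $D_n$ is nearly constant over long stretches, so that $z_n$ can be predicted. We have $P(\max_{t\le n}|D_t|>2(\log n)^{1/5})\to0$. By Lemma 3.1(i), $ED_n^2\le C(\log n)^{2/5}$. Take $A=(0,p]$ in (\ref{mart}). Then
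\begin{equation}\label{small}
ED_{n_k}^2+EM_{n_k}^2\le Ck^{1/2}.
\end{equation}
Let $B_k$ be the union of the three events
$$\{|M_{n_k}-M_{n_{k-1}}|>1\},\qquad\{|D_{n_{k-1}}|>k^{1/2}\},\qquad\Big\{\min_{i\le2n_{k-1}}|U_i-p|\le2k^{1/2}/n_k\Big\}.$$
The last two have probability $O(k^{-1/2})$. For the first, use (\ref{small}) and the orthogonality of martingale increments. Together these give
\begin{equation}\label{bad}
\sum_{N<k\le2N}P(B_k)\le CN^{1/2}.
\end{equation}

Let $I_k$ be the interval of radius $\varepsilon(\log k)/n_k$ about $p-D_{n_{k-1}}/n_k$. It is determined by $\F_1^{n_{k-1}}$. Let $H_k$ be the event that $U_i\notin I_k$ for all $2n_{k-1}<i\le n_k$. By Lemma 3.5(i), for large $k$,
$$P_{n_{k-1}}(H_k)\ge2^{-32\varepsilon\log k-1}-\varphi(n_{k-1})\ge k^{-1/4}.$$
With (\ref{bad}), this shows that
$$\sum_{N<k\le2N}P_{n_{k-1}}(H_k\setminus B_k)\ge N(2N)^{-1/4}-O_P(N^{1/2}).$$
The right side tends to infinity in probability, so the nonnegative series $\sum_kP_{n_{k-1}}(H_k\setminus B_k)$ diverges a.s. By L\'evy's lemma, a.s. infinitely many of the events $H_k\setminus B_k$ occur.

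On such an event, $I_k$ contains none of $U_1,\dots,U_{n_k}$. Also $|D_{n_k}-D_{n_{k-1}}|\le1+2\Phi$ and $|D_{n_{k-1}}|\le k^{1/2}$, so $z_{n_k}$ is within $O(1/n_k)$ of the center of $I_k$. Since $\log k\sim\log\log n_k$, (\ref{hole}) follows. $\Box$

\medskip
\textbf{Proof of Theorem 2.3.} (i) Suppose that $p$ is exceptional for an $m$-dependent sequence. Then (\ref{deg}) holds for $A=(0,p)$ and for $A=(p,1)$. Lemma 3.4(ii), applied to the shorter interval, gives $p\in\mathcal P_m$. So $K(p)>0$ a.s. when $p\notin\mathcal P_m$, and $K(p)<\infty$ a.s. by (\ref{two}).

(ii) Take $(N_i)$ from Lemma 3.6. The labels $L_i=2-(N_i-N_{i-1})$ are $m$-dependent and balanced for $(p,1-p)$. Lemma 3.7 and Theorem 2.2 give (\ref{fast}). $\Box$

\medskip
\textbf{Proof of Theorem 2.4.} By Lemma 3.7 and Theorem 2.2, for the examples it is enough to construct suitable balanced labels.

(i) We construct finitely dependent balanced labels for any $(\delta_1,\dots,\delta_r)$ by induction on $r$. The case $r=1$ is trivial. For $r\ge2$, put $q=1-\delta_r$ and let $(L_i')$ be finitely dependent and balanced for $(\delta_1/q,\dots,\delta_{r-1}/q)$. Since $q\in\mathcal P_m$ for large $m$, Lemma 3.6 provides a process $(N_i)$ with $EN_i=iq$. Take it independent of $(L_i')$, and define
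$$L_i=\begin{cases}L'_{N_i},&N_i=N_{i-1}+1,\\ r,&N_i=N_{i-1}.\end{cases}$$
These labels have the required marginals, and they are balanced because $|N_i-iq|<1$. Moreover, $L_i$ is a function of $N_{i-1}$, $N_i$ and those $L_t'$ with $|t-iq|<1$. The sequences $(N_i)$ and $(L_t')$ are independent and finitely dependent, so $(L_i)$ is finitely dependent.

(ii) Under $m$-dependence, $\Delta\ge1/(m+1)$. Theorem 2.1 gives $\#\mathcal E\le m$, and equality forces all gaps to equal $1/(m+1)$. For an example, concatenate independent uniform random permutations of $\{1,\dots,m+1\}$.

(iii) Use independent blocks of length $b$. In each block put the label $1$ at one uniformly chosen position and the label $2$ elsewhere. These labels are balanced for $(1/b,1-1/b)$, and $\varphi(n)=0$ for $n\ge b$.

For $n<b$, condition on the first $j\ge1$ labels of a block. At distance $n$ or more, only the last $l=b-j-n+1$ labels of that block are affected, and we may assume $l\ge1$. If the label $1$ has already appeared, their law changes by $l/b$ in total variation. Otherwise it changes by $l/(b-j)-l/b\le j/b$. Since $j,l\le b-n$, we get $\varphi(n)\le1-n/b$. Equality is attained when $j=1$ and the first label is $1$. $\Box$

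\end{document}
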